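# On the Double Descent of Gradient Dispersion in Deep ReLU Networks: A Sharp Generalization Law and Implications

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang & Mao (2022) observed that the gradient dispersion of a network trained on noisy labels falls, rises and falls again, and that its valley seems to separate learning from memorization. We prove this for ReLU networks of any depth $L\ge2$ with a linear shortcut, trained in all layers on signal–noise data. From the valley until the generalization gap reaches a constant, the dispersion $\mathbb V$ and the gap determine each other:
$$\mathbb V\asymp\big(1+\sqrt n\,|\mathrm{gen}|\big)^{2-2/L}.$$
The dispersion therefore climbs to order $n^{1-1/L}$ before it vanishes. For two-layer leaky ReLU networks, a peak of order at least $\sqrt n$ is needed to memorize noisy labels on essentially any input distribution. The law also gives a stopping rule that uses no validation data.

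## 1 Introduction

Networks trained on noisy labels first learn the signal and later memorize the noise (Arpit et al., 2017). One would like to detect the transition from the training run alone. Information-theoretic bounds for SGD suggest a statistic for this purpose: the spread of the gradients across examples, called *gradient dispersion* (Neu et al., 2021; Wang & Mao, 2022).

When Wang & Mao measured this statistic, they found an epoch-wise double descent. The dispersion drops and stays low while the network generalizes. It then rises as training and test performance separate, and drops again once the labels are memorized. They asked for a better understanding of this curve. Their bounds cannot supply it, because they take the dispersion as an input, sum it over time, and control the gap only from above. Later refinements (Peng et al., 2025) are also upper bounds.

This paper derives the curve from the training dynamics. We use the two-patch signal–noise model with flipped labels. The network is a deep ReLU network with a linear shortcut, and every layer is trained. With $n$ examples, and with time measured as learning rate times number of steps, training passes through four phases.

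| Phase | Time | Dispersion | Generalization gap |
|---|---|---|---|
| First descent | $O(\log n)$ | drops by a constant factor | $O(n^{-1/2})$ at its end |
| Valley | $\Theta(\sqrt n)$ | $\Theta(1)$ | $O(n^{-1/2})$ |
| Ascent | $\Theta(\sqrt n)$, times $\log n$ if $L=2$ | reaches $\Theta(n^{1-1/L})$ | reaches $\Theta(1)$ |
| Second descent | $t\to\infty$ | tends to $0$ | at least the Bayes loss in the limit |

The first descent needs an explicit condition on the noise level and the initialization. The other three phases do not need it.

The central result is a two-sided law. Throughout the valley and the ascent, the *current* dispersion gives $|\mathrm{gen}|+n^{-1/2}$ up to constant factors. The law contains no sum over the trajectory and no flatness term. The peak comes from feature learning: a model that is linear in its parameters and has bounded features has bounded dispersion under the logistic loss.

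The proof does not follow individual neurons. We find a ratio of loss decrease to weight norms that is almost monotone during memorization, at any depth. The ratio is chosen so that the weights carrying the signal need not be tracked.

Proofs are in the appendices. We report no new experiments.

**Other Related Literature.** Faghri et al. (2020) observed gradient variance growing during training. Bathula & Joshi (2026) report a peak in the effective rank of the gradient covariance during memorization. Gradient statistics have been used for early stopping (Mahsereci et al., 2017; Forouzesh & Thiran, 2021) and to describe how the gap accumulates (Yang & Chaudhari, 2025).

Early learning under label noise has been analyzed for linear, kernel and lazily trained models (Liu et al., 2020; Li et al., 2020; Boncoraglio & Zdeborová, 2026). Our data model follows Cao et al. (2022) and Kou et al. (2023). These two works, the two-stage analysis of Han et al. (2025), and the fully trained model of Shang et al. (2024) concern two-layer networks. We know of no earlier proof of the double descent of dispersion, or of a two-sided relation between dispersion and gap in a deep network.

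We use the layer balance of Du et al. (2018). Our key lemma is related to the monotonicity of the normalized margin after interpolation (Lyu & Li, 2020), and to the analysis of homogeneous networks near the origin (Kumar & Haupt, 2024). It applies between those two regimes, when the signal has been fitted and the noise has not. The exponent $2-2/L$ also appears in the dynamics of deep linear networks (Arora et al., 2018).

## 2 Preliminaries

**Risk and Gradient Dispersion.** Let $S=((X_i,Y_i))_{i\le n}$ be drawn i.i.d. from $\mu$, with $Y_i\in\{\pm1\}$. For a model $f_\theta$, the loss and the residual of example $i$ are
$$\ell_i=\log\big(1+e^{-Y_if_\theta(X_i)}\big),\qquad r_i=\frac{Y_i}{1+e^{Y_if_\theta(X_i)}}.$$
Thus $\nabla\ell_i=-r_i\nabla f_\theta(X_i)$. Write $L_S$ and $L_\mu$ for the empirical and population risks, and $\mathrm{gen}(\theta)=L_\mu(\theta)-L_S(\theta)$. The gradient dispersion is
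$$\mathbb V(\theta)=\frac1n\sum_{i=1}^n\Big\|\nabla\ell_i-\frac1n\sum_{j=1}^n\nabla\ell_j\Big\|^2 .$$
This is the empirical, per-example version of the quantity in Wang & Mao (2022). A batch of $b$ examples sampled with replacement has dispersion $\mathbb V/b$.

For a matrix, $\|\cdot\|$ is the operator norm. For a matrix or a tuple of matrices, $\|\cdot\|_F$ is the Euclidean norm of all entries. On $\mathbb R^n$ we use $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$ and its norm $\|\cdot\|_n$.

**Data.** Fix $K\ge2$ clean labels $y_1,\dots,y_K\in\{\pm1\}$, a signal strength $s$, and a noise level $p\in(0,1/2)$. An input consists of two patches in $\mathbb R^K\oplus\mathbb R^d$:
$$X=(se_k,\xi),\qquad k\sim\mathrm{unif}\{1,\dots,K\},\qquad \xi\sim\mathcal N(0,I_d/d).$$
The label is $y_k$, flipped with probability $p$. These draws are independent. The Bayes risk is $H(p)=-p\log p-(1-p)\log(1-p)$.

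**Network.** With $\sigma$ the ReLU, the same network is applied to both patches:
$$f_\theta(X)=g(se_k)+g(\xi),\qquad g(x)=\langle w,x\rangle+G(W_1x),\qquad G(z)=W_L\sigma(W_{L-1}\cdots\sigma(W_2\sigma(z))).$$
For $L=2$ this means $G(z)=W_2\sigma(z)$. The matrix $W_1$ has $m$ rows. We write $W=(W_1,\dots,W_L)$ and $\theta=(w,W)$.

Initially $w=0$ and $W_1$ has independent $\mathcal N(0,1/n)$ entries, which is the usual fan-in scale when $d\asymp n$. The initial $W_2,\dots,W_L$ are any fixed matrices with $G\not\equiv0$. Put $\Gamma=\prod_{l\ge2}\|W_l(0)\|$.

**Gradient Flow and SGD.** A *gradient* of $g(x)$ is any convex combination of outputs of backpropagation, where $\sigma'(0)$ may take any value in $[0,1]$. Our bounds on $\mathbb V$ hold for every such choice.

A *gradient flow* is a locally absolutely continuous curve with $\theta'=-\frac1n\sum_i\nabla\ell_i$ for almost every $t$, for some choice of gradients. SGD with learning rate $\lambda$ splits the sample into equal batches in each epoch. We place its $j$th iterate at time $j\lambda$ and interpolate linearly.

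The following facts are known.

**Lemma 1** (Bolte & Pauwels, 2021; Du et al., 2018).

1. *The set of gradients is compact and convex, and is upper semicontinuous in the input and the weights. For almost every $z$, the only gradient of $G$ in $z$ is the classical one. Along an absolutely continuous curve, the chain rule holds at almost every time for every gradient. In particular, $L_S'=-\|\theta'\|^2$ along a flow.*
2. *Every gradient $\zeta$ of $G(W_1x)$ satisfies $\langle\zeta_{W_l},W_l\rangle=G(W_1x)$ for each $l$. Hence $\|W_l\|_F^2-\|W_1\|_F^2$ is constant along a flow.*
3. *We have $\zeta_{W_1}=\delta x^\top$, where $\delta$ is a gradient of $G$ at $W_1x$, and $\|\delta\|\le\prod_{l\ge2}\|W_l\|$. For $l\ge2$, $\|\zeta_{W_l}\|_F\le\|W_1x\|\prod_{j\ge2,\,j\ne l}\|W_j\|$.*

Flows exist locally (Aubin & Cellina, 1984). They extend to all times because $\|\theta_t-\theta_0\|^2\le tL_S(\theta_0)$.

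Constants $c,C>0$, and those hidden in $\asymp$, may depend on the fixed parameters, including $s$ and the initial upper layers. They do not depend on $n$, on $d$, or on the choice of flow.

## 3 A Sharp Law for Gradient Dispersion

Split the vector of training outputs as $f=\phi+\chi+\psi$, where
$$\phi_i=g(se_{k_i}),\qquad\chi_i=\langle w,\xi_i\rangle,\qquad\psi_i=G(W_1\xi_i).$$
Let $L^*$ be the least training loss among output vectors that depend only on the pattern $k_i$. Let $\phi^*$ be the minimizer and $r^*$ its residual vector. Define
$$N=\langle r,\psi\rangle_n,\qquad E=L^*-L_S-\langle r^*,\chi\rangle_n .$$
The quantity $E$ measures the loss saved by fitting noise, after removing the first-order contribution of the shortcut.

Let $P$ project onto $\mathrm{span}\{\xi_i\}$, and let $W_1^s$ be the first $K$ columns of $W_1$. Put
$$a=\|W_1P\|_F,\qquad \rho^2=a^2+\|W_1^s\|_F^2+1+\max_{l\ge2}\|W_l(0)\|_F^2 .$$
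The matrix $W_1$ changes only on the span of the training patches. Lemma 1 therefore gives, along a flow,
$$\|W_l\|_F\le\rho,\qquad\langle W_l,W_l'\rangle=\rho\rho'\qquad(l\ge2).\tag{1}$$

The next three lemmas hold for large $n$ on a typical event $\mathcal T$, defined in Appendix A. On this event, the Gram matrix of the noise patches has all its eigenvalues in $[1/4,4]$.

**Lemma 2.** *At every $\theta$ with $a>0$,*
$$\mathbb V\ge\max\Big\{\frac{\|r\|_n^2}{8},\ \frac{nN^2}{32a^2}\Big\}.$$
*Along a flow,*
$$\mathbb V\le C\|r\|_n^2\rho^{2L-2},\qquad\|\psi\|_n\le\frac{2a\rho^{L-1}}{\sqrt n},\qquad\|\chi\|_n\le\frac{4t}n .$$

The lower and upper bounds match when $N\asymp a^L/\sqrt n$ and $a\asymp\rho$. To show that training keeps the network in this regime, we relate $N$ to $E$.

**Lemma 3.** *Along a flow, $E\le\|\psi\|_n$ and $N\ge E-\|\psi\|_n^2/8$. For almost every $t$,*
$$aa'=N,\qquad E'\ge\|W'\|_F^2-\frac{4\|r-r^*\|_n}{n},\qquad\|W'\|_F^2\ge a'^2+(L-1)\rho'^2 .$$

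These inequalities make the ratio
$$M=\frac{\sqrt n\,E\,a^{L-2}}{\rho^{2L-2}}$$
almost nondecreasing, whatever the signal weights do. Since $M\le2(a/\rho)^{L-1}$, a lower bound on $M$ controls both $E$ and $a/\rho$. This gives the key lemma.

**Lemma 4.** *Fix $A,\gamma>0$. Suppose that $\rho\le A$ and $E\ge\gamma/\sqrt n$ at some time $t_2\le A\sqrt n$. Then there are a constant $h_0>0$ and a time $t_3>t_2$ with $a(t_3)^L=h_0\sqrt n$ such that, on $[t_2,t_3]$,*
$$a\asymp\rho,\qquad E\asymp N\asymp\frac{a^L}{\sqrt n},\qquad a'\asymp\frac{a^{L-1}}{\sqrt n},\qquad t\le C\sqrt n\,a,\qquad\|\chi\|_n+\|\psi\|_n\le1 .$$

We can now state the main theorem. It makes no assumption on the trajectory.

**Theorem 1.** *Fix $L\ge2$, $K\ge2$, $p\in(0,1/2)$, initial upper layers with $G\not\equiv0$, and $\varepsilon,\eta\in(0,1)$. There is $s_0$ such that the following holds for each $s\ge s_0$, all sufficiently large $n$, and all $d\ge9n$. With probability at least $1-\eta$, every gradient flow has times $t_1<t_2<t_3$ with*
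$$t_1\le C\log n,\qquad t_2\asymp\sqrt n,\qquad t_3\asymp\begin{cases}\sqrt n\log n,&L=2,\\ \sqrt n,&L\ge3,\end{cases}$$
*and with the following properties.*

**(a) First descent.** *For $t\in[t_1,t_2]$,*
$$\frac{\mathbb V(\theta_0)}{1+s^2}\ge\frac14\Big(1-\frac{(1-2p)^2}K\Big),\qquad\frac{\mathbb V(\theta_t)}{1+s^2}\le p(1-p)(1+\Gamma^2)+\varepsilon .$$

**(b) Valley.** *For $t\in[t_1,t_2]$, both $|\mathrm{gen}(\theta_t)|$ and $L_\mu(\theta_t)-H(p)$ are at most $C/\sqrt n$.*

**(c) Ascent.** *For every $t\in[t_1,t_3]$,*
$$\mathbb V(\theta_t)\asymp\big(1+\sqrt n\,|\mathrm{gen}(\theta_t)|\big)^{2-2/L},\tag{2}$$
*and $L_\mu(\theta_t)-H(p)\le C(|\mathrm{gen}(\theta_t)|+n^{-1/2})$. At time $t_3$, $\mathrm{gen}\ge c$ and $\mathbb V\asymp n^{1-1/L}$.*

**(d) Second descent.** *As $t\to\infty$, $L_S(\theta_t)\to0$, $\mathbb V(\theta_t)\to0$, and $\liminf\mathrm{gen}(\theta_t)\ge H(p)$.*

**Corollary 1** (SGD). *On the same event, for every $\varepsilon'>0$ there are $t_{\max}$ and $\lambda_0>0$ with the following property. For every $\lambda\le\lambda_0$, every batch size dividing $n$, and every shuffling, SGD satisfies (a)–(c) with $2\varepsilon$ in place of $\varepsilon$. At time $t_{\max}>t_3$ it has $L_S\le\varepsilon'$ and $\mathbb V\le\varepsilon'$.*

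The threshold $\lambda_0$ depends on the sample and the initialization, and we do not quantify it.

**Remark 1.** For small $\varepsilon$, part (a) is a drop by a constant factor whenever
$$4p(1-p)(1+\Gamma^2)<1-(1-2p)^2/K.$$
This holds for any initialization if $p$ is small enough, and for any $p<1/2$ if $\Gamma$ is small enough.

**Remark 2.** The ascent is produced by the deep branch. At time $t_3$ the shortcut has fitted almost no noise, since $\|\chi\|_n=O(\log n/\sqrt n)$. The linearization of the whole network at $\theta_0$ has bounded features, so its dispersion is bounded at all times.

**Remark 3.** For constant batch size and dispersion of order one, the trajectory factor in the closed-form bound of Wang & Mao (2022) has order $t^2/n$. It is already of order one at the end of the valley, where the gap is still $O(n^{-1/2})$. Here the current dispersion is more informative than its sum over time.

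## 4 Application to Plain Networks and General Data

The shortcut is used to guarantee that the signal is learned and that training eventually interpolates. The growth law does not need it. As in Lyu & Li (2020), one condition at a single time is enough.

**Theorem 2** (Deep ReLU networks without a shortcut). *Remove $w$ from the model. Let the labels be arbitrary. Let the signal patches be arbitrary vectors of norm at most $s$, orthogonal to all noise patches. Assume that the Gram matrix of the noise patches has eigenvalues in $[1/4,4]$. Let $L^*$ be the infimum over $W$ of the training loss with the noise patches deleted.*

*Suppose that at some time $t_2$ we have $L_S\le L^*-\gamma/\sqrt n$, and that every layer has Frobenius norm at most $A$, with $W_1$ restricted to the span of the training patches. Then for large $n$ there is $t_3>t_2$ with $L^*-L_S(\theta_{t_3})\ge c$ and*
$$\mathbb V(\theta_t)\asymp\big(\sqrt n\,(L^*-L_S(\theta_t))\big)^{2-2/L}\qquad(t_2\le t\le t_3).$$
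*The constants depend only on $L,s,A,\gamma$, and not on the widths.*

At depth two, one side of the law holds without the patch model. Consider $f_\theta(x)=v^\top\sigma_\alpha(Ux)$, where $\sigma_\alpha(z)=\max(z,\alpha z)$ and $0<\alpha\le1$. Let $B_S=\|r\|_n^2$ be the training Brier score and $B_\mu$ its population value. Put
$$\Delta(\theta)=(\|U\|_F^2-\|v\|^2)_+,\qquad\nu=1-\Big\|\frac1n\sum_iX_iX_i^\top\Big\|.$$
Gradient flow conserves $\Delta$. For unit inputs, $\nu>0$ unless they all lie on one line.

**Theorem 3** (Two-layer leaky ReLU networks). *Let $\mu$ be any distribution with $\|X\|=1$. There is an absolute constant $C_0$ such that the following holds with probability at least $1-\eta$. If $\nu>0$, then for all widths and all weights,*
$$B_\mu-B_S\le\frac{C_0}{\sqrt n}\Big(\frac{\mathbb V}{\nu\alpha^2B_S}+\Delta+1+\sqrt{\log(1/\eta)}\Big).$$
*Suppose also that each label has conditional probability at least $p$ given $X$, and put $\bar p=p(1-p)/2$. Then every flow that starts with $B_S>\bar p$ and has $L_S\to0$ passes through a point where*
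$$\mathbb V\ge\nu\alpha^2\bar p\,\Big(\frac{\bar p\sqrt n}{C_0}-\Delta(\theta_0)-1-\sqrt{\log(1/\eta)}\Big).$$

Thus, when $\nu$ is bounded below and $\Delta(\theta_0)=o(\sqrt n)$, memorization requires dispersion of order at least $\sqrt n$. This agrees with Theorem 1 at $L=2$. The argument is related to the comparison of Hessian trace and path norm in Wu & Su (2023).

## 5 A Practical Implication: Stopping by Dispersion

The law (2) turns a threshold on the dispersion into a guarantee on the test loss. Fix any rule for choosing gradients, and stop at
$$\hat t=\inf\{t:\mathbb V(\theta_t)\ge\bar V\}.$$

**Corollary 2.** *In the setting of Theorem 1, let $(1+s^2)(2+\Gamma^2)\le\bar V\le c\,n^{1-1/L}$. Then*
$$|\mathrm{gen}(\theta_{\hat t})|+L_\mu(\theta_{\hat t})-H(p)\le C\,\frac{\bar V^{L/(2L-2)}}{\sqrt n}.$$

With a constant threshold, the test loss is within $O(n^{-1/2})$ of the Bayes risk. The rule uses neither held-out data nor the noise level.

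## 6 Conclusion and Outlook

We have proved that gradient dispersion undergoes a double descent in deep ReLU networks trained on noisy signal–noise data, and that its rise measures the generalization gap with an exponent set by the depth.

The result has limits. We do not prove monotonicity within each phase. The law is established until the gap reaches a fixed constant, so $n^{1-1/L}$ is only a lower bound on the order of the global maximum. The deep results also use separate signal and noise patches, with $d\gtrsim n$. Extending (2) to additive noise and to lower dimensions remains open.

# Appendix

Throughout, $F(u)=\frac1n\sum_i\log(1+e^{-Y_iu_i})$ for $u\in\mathbb R^n$. With respect to $\|\cdot\|_n$, this function is convex, $1$-Lipschitz and $\frac14$-smooth, and $\nabla F(f)=-r$. We write $\delta_i$ for a gradient of $G$ at $W_1\xi_i$. An $o(1)$ term is bounded by a deterministic sequence that tends to zero as $n\to\infty$, uniformly in $d\ge9n$.

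## A The Typical Event

**Lemma 5.** *For large $n$, the event $\mathcal T$ that the following statements hold has probability at least $1-\eta$.*

- **(T1)** *The matrix $(\langle\xi_i,\xi_j\rangle)$ has eigenvalues in $[1/4,4]$, and $\max_i|\|\xi_i\|^2-1|=o(1)$.*
- **(T2)** *The frequency of each pattern–label pair is within $C/\sqrt n$ of its probability.*
- **(T3)** *$m/2\le a(0)^2\le2m$, $\|W_1(0)\|_F^2\le Cd/n$, and $\|W_1^s(0)\|_F+\max_i\|W_1(0)\xi_i\|=o(1)$.*
- **(T4)** *$\langle r^*,\psi(0)\rangle_n=o(n^{-1/2})$.*
- **(T5)** *Whenever $\|W-W(0)\|_F\le\omega_0$, at least $\omega_0n$ indices satisfy $\|\delta_i\|\ge\omega_0$ for every choice of gradient. Here $\omega_0>0$ depends only on the initial upper layers.*

*Proof.* The singular values of a $d\times n$ standard Gaussian matrix lie within $\sqrt n+u$ of $\sqrt d$ with probability at least $1-2e^{-u^2/2}$ (Davidson & Szarek, 2001). Together with Gaussian tail bounds, this gives (T1) and (T3). Chebyshev's inequality gives (T2).

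For (T4), condition on the patterns, the labels, and a value of $W_1(0)$ with $\|W_1(0)\|_F^2\le Cd/n$. The $\psi_i(0)$ are then i.i.d., with second moment at most $\Gamma^2\|W_1(0)\|_F^2/d\le C/n$. Since $\sum_ir_i^*=0$ and $|r_i^*|\le1$, the variable $\langle r^*,\psi(0)\rangle_n$ has mean zero and variance at most $C/n^2$.

For (T5), note that the initial $G$ is Lipschitz and nonconstant. By Lemma 1 there is a point $z_0$ at which its only gradient is nonzero. By upper semicontinuity there is $u>0$ such that all gradients have norm at least $u$ whenever $\|z-z_0\|\le2u$ and the upper layers are within $u$ of their initial values. The set of gradients is unchanged when $z$ is multiplied by a positive number.

Given $W_1(0)$, the vectors $z_i=\sqrt n\,W_1(0)\xi_i$ are i.i.d. centered Gaussians, and their covariance tends to $I_m$ in probability. So with probability tending to one, a fixed positive fraction of them lie within $u$ of $z_0$. By (T1), a change in $W_1$ of Frobenius norm at most $\omega_0$ moves at most $4n\omega_0^2/u^2$ of these vectors by more than $u$. Choosing $\omega_0$ small proves (T5). ∎

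We record two consequences. First, by (T1), for any vectors $b_i$ and any matrix $Q$,
$$\frac14\sum_i\|b_i\|^2\le\Big\|\sum_ib_i\xi_i^\top\Big\|_F^2\le4\sum_i\|b_i\|^2,\qquad\sum_i\|Q\xi_i\|^2\le4\|Q\|_F^2.\tag{3}$$

Second, $\phi^*$ consists of the empirical log-odds of the patterns. By (T2), it is within $C/\sqrt n$ of the Bayes log-odds, and
$$|L^*-H(p)|\le C/\sqrt n,\qquad|r_i^*|\ge p/2,\qquad\|r^*\|_n^2=p(1-p)+o(1).$$

Both labels occur with each pattern at a frequency bounded below. Hence the pattern-dependent vectors $\phi$ with $F(\phi)\le2$ form a uniformly bounded convex set, on which $F$ is uniformly strongly convex.

Along a flow, $L_S\le\log2+o(1)\le1$ and $F(\phi)\le L_S+\|\chi\|_n+\|\psi\|_n$. Also $\|r-r^*\|_n\le\|f-\phi^*\|_n/4$. Therefore, whenever $\|\chi\|_n+\|\psi\|_n\le1$,
$$\|\phi-\phi^*\|_n^2+\|r-r^*\|_n^2\le C\big((L_S-L^*)_++\|\chi\|_n+\|\psi\|_n\big).\tag{4}$$
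The constant in (4) depends only on $p$ and $K$.

## B Dispersion and Loss Decrease: Proofs of Lemmas 2 and 3

### B.1 Proof of Lemma 2

An orthogonal projection cannot increase the dispersion. The projected gradient $(\nabla_{W_1}\ell_i)P$ equals $-r_i\delta_i\xi_i^\top$. Put
$$T=\frac1n\sum_ir_i^2\|\delta_i\|^2,\qquad D=\frac1n\sum_ir_i\delta_i\xi_i^\top .$$
By (3),
$$\frac T{4n}\le\|D\|_F^2\le\frac{4T}n.\tag{5}$$
Since $\|\xi_i\|^2\ge1/4$, for $n\ge32$ we obtain
$$\mathbb V\ge\frac T4-\frac{4T}n\ge\frac T8\ge\frac{n\|D\|_F^2}{32}.$$
Lemma 1 gives $\langle D,W_1P\rangle=N$, so $\|D\|_F\ge|N|/a$. The same calculation for the noise coordinates of $w$, with $\delta_i$ replaced by $1$, gives $\mathbb V\ge\|r\|_n^2/8$.

For the upper bound, Lemma 1 gives $\mathbb V\le\|r\|_n^2\max_i\Lambda_i^2$, where
$$\Lambda_i^2=(s^2+\|\xi_i\|^2)\Big(1+\prod_{l\ge2}\|W_l\|^2\Big)+\big(s\|W_1e_{k_i}\|+\|W_1\xi_i\|\big)^2\sum_{l\ge2}\ \prod_{j\ge2,\,j\ne l}\|W_j\|^2.\tag{6}$$
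By (1), $\Lambda_i^2\le C\rho^{2L-2}$ along a flow.

Next, $|\psi_i|\le\rho^{L-1}\|W_1P\xi_i\|$, so (3) gives the bound on $\|\psi\|_n$.

Finally, $(Pw)'=q$, where $q=\frac1n\sum_ir_i\xi_i$. By (3), $\|q\|\le2/\sqrt n$. Hence $\|Pw\|\le2t/\sqrt n$ and $\|\chi\|_n\le4t/n$. ∎

### B.2 Proof of Lemma 3

The residual $r^*$ is orthogonal to every pattern-dependent vector. Convexity at $\phi^*$ therefore gives
$$F(f-\psi)=F(\phi+\chi)\ge L^*-\langle r^*,\chi\rangle_n .$$
So $E\le F(f-\psi)-F(f)$. This difference is at most $\|\psi\|_n$ by the Lipschitz property, and at most $N+\|\psi\|_n^2/8$ by smoothness.

Since $(W_1P)'=D$, we have $aa'=\langle W_1P,D\rangle=N$.

Let $q^*=\frac1n\sum_ir_i^*\xi_i$, so that $\langle r^*,\chi\rangle_n=\langle w,q^*\rangle$. By Lemma 1 and (3),
$$E'=\|\theta'\|^2-\langle q,q^*\rangle\ge\|W'\|_F^2+\langle q,q-q^*\rangle\ge\|W'\|_F^2-\frac{4\|r-r^*\|_n}n .$$

Lastly, $\|W_1'\|_F\ge|a'|$. For $l\ge2$, (1) gives $\rho|\rho'|\le\rho\|W_l'\|_F$. Summing the squares over the layers proves the last inequality. ∎

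## C A Key Lemma: Proof of Lemma 4

Lemmas 2 and 3 give $\sqrt nE\le2a\rho^{L-1}$, and hence
$$M\le2(a/\rho)^{L-1}.\tag{7}$$
At time $t_2$ they also give $a\ge\gamma/(2A^{L-1})$. Thus $M(t_2)\ge2\kappa$ for a constant $\kappa>0$.

Let $t_3$ be the first time after $t_2$ at which $M=\kappa$ or $a^L=h_0\sqrt n$. We choose $h_0$ small below, and no other constant in this proof depends on it. Write $h=a^L/\sqrt n$, and work on $[t_2,t_3)$, where $h\le h_0$.

**Step 1: consequences of $M\ge\kappa$.** By (7), $c\rho\le a\le\rho$, and in particular $a\ge c$. The definition of $M$ gives $E\ge\kappa h$, and Lemma 2 gives $\|\psi\|_n\le Ch$. Lemma 3 then yields
$$(1-Ch)E\le N\le\|\psi\|_n\le Ch.\tag{8}$$
For small $h_0$, it follows that $E\asymp N\asymp h$ and $a'\asymp a^{L-1}/\sqrt n$.

In particular, $a'\ge c/\sqrt n$. So $t_3$ is finite, $t\le C\sqrt n\,a$, and $\|\chi\|_n\le Ca/\sqrt n\le Ch$. For small $h_0$ we have $\|\chi\|_n+\|\psi\|_n\le1$.

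Since $E>0$, we have $L_S-L^*\le\|\chi\|_n$. Now (4) gives $\|r-r^*\|_n\le C\sqrt h$.

**Step 2: $M$ is almost nondecreasing.** Use $a'^2\ge c/n$ to absorb the error term of Lemma 3. Together with (8), this gives
$$E'\ge(1-\beta)a'^2+(L-1)\rho'^2,\qquad aa'\ge(1-\beta)E,$$
where $\beta=C_1\sqrt h$ for a constant $C_1$. We take $h_0$ small enough that $\beta\le1/2$. Then
$$\frac{E'}E\ge(1-2\beta)\frac{a'}a+(L-1)\frac{(1-\beta)\rho'^2}{aa'} .$$
By the arithmetic–geometric mean inequality and $a\le\rho$,
$$\frac{(1-\beta)\rho'^2}{aa'}\ge\frac{2|\rho'|}a-\frac{a'}{(1-\beta)a}\ge\frac{2\rho'}\rho-(1+2\beta)\frac{a'}a .$$
This holds for either sign of $\rho'$. Substituting, we obtain
$$(\log M)'=\frac{E'}E+(L-2)\frac{a'}a-(2L-2)\frac{\rho'}\rho\ge-2L\beta\,\frac{a'}a=-4C_1\big(\sqrt h\big)' .$$
Therefore $M\ge2\kappa e^{-4C_1\sqrt{h_0}}>\kappa$ up to time $t_3$, if $h_0$ is small. So $a(t_3)^L=h_0\sqrt n$, and Step 1 gives the remaining claims. ∎

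## D The Four Phases: Proof of Theorem 1

We work on $\mathcal T$. In D.1, constants do not depend on $s$, although $o(1)$ terms may.

### D.1 First descent

For $\omega\le\min(\omega_0,1/2)$, let $\mathcal B=\{W:\|W-W(0)\|_F\le\omega\}$. On $\mathcal B$, (T1), (T3) and (6) give
$$\Lambda_i^2\le(1+s^2)(1+\Gamma^2+C\omega)+o(1).$$
Fix $\omega$ so that, for large $n$,
$$\max_i\Lambda_i^2\le(1+s^2)(1+\Gamma^2+\varepsilon)\quad\text{on }\mathcal B.\tag{9}$$

On $\mathcal B$ we have $a\asymp\rho\asymp1$. Changing one layer at a time and using (3) gives
$$\|\psi\|_n\le\frac{C_2}{\sqrt n},\qquad\|\psi-\psi(0)\|_n\le\frac{C\|W-W(0)\|_F}{\sqrt n}.\tag{10}$$

Set $v_0=p\,\omega_0^{3/2}/5$ and $\gamma_0=v_0\omega/8$. Let $R=L_S-L^*$, and let $t_1$ be the first time at which $R\le\gamma_0/\sqrt n$.

By (T4), (10) and $\|\chi\|_n\le4t/n$, there is a constant $\omega_1\in(0,\omega/2]$ with the following property. Whenever $\|W-W(0)\|_F\le\omega_1$ and $t\le\log^2n$,
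$$F(\phi^*+\chi+\psi)\le L^*-\langle r^*,\chi+\psi\rangle_n+\tfrac18\|\chi+\psi\|_n^2\le L^*+\frac{\gamma_0}{2\sqrt n}.$$

Consider times $t<t_1$ before either of these two restrictions fails. Define $\bar r\in\mathbb R^K$ by $\bar r_k=\frac1n\sum_{i:k_i=k}r_i$. Convexity at $f$ gives
$$\frac R2\le F(f)-F(\phi^*+\chi+\psi)\le\langle r,\phi^*-\phi\rangle_n\le C\|\bar r\|\,\|\phi-\phi^*\|_n .$$
Since $R>\gamma_0/\sqrt n$, (4) and (10) give $\|\phi-\phi^*\|_n^2\le CR$. Hence $\|\bar r\|^2\ge c_1R$ for a constant $c_1>0$.

The signal coordinates of $w'$ are $s\bar r$, so $\|\theta'\|\ge s\sqrt{c_1R}$. Since $R'=-\|\theta'\|^2$, it follows that
$$R'\le-c_1s^2R,\qquad\|\theta'\|\le-\frac{2(\sqrt R)'}{s\sqrt{c_1}} .$$
As $R(0)\le1$, the distance travelled is at most $2/(s\sqrt{c_1})$. Choose $s_0$ so that this is less than $\omega_1$ for $s\ge s_0$. For large $n$, neither restriction can then fail before $t_1$, and
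$$t_1\le C\log n,\qquad\|W(t)-W(0)\|_F\le\omega/2\quad(t\le t_1).$$

At time zero, $r_i=Y_i/2+o(1)$ uniformly in $i$, so $\|\bar r\|^2=(1-2p)^2/(4K)+o(1)$. The coordinates of $w$ alone give
$$\mathbb V(\theta_0)\ge\frac{1+s^2}4-\frac{s^2(1-2p)^2}{4K}-o(1).$$
For large $n$, this implies the first inequality in (a).

### D.2 Valley

Let $t_2$ be the first time at which $\|W-W(0)\|_F=\omega$. Fix a constant $A>4(C_2+2\gamma_0)/v_0^2$ that also bounds $\rho$ on $\mathcal B$.

For $t_1\le t\le\min(t_2,A\sqrt n)$, the right side of (4) is $O(n^{-1/2})$. Thus $\|r-r^*\|_n=o(1)$. By (T5) and $|r_i^*|\ge p/2$,
$$\sqrt T\ge\omega_0\big(\sqrt{\omega_0}\,p/2-o(1)\big).$$
Now (5) and Lemma 3 give
$$\|W'\|_F\ge\frac{v_0}{\sqrt n},\qquad E'\ge\frac12\|W'\|_F^2\ge\frac{v_0^2}{2n}.\tag{11}$$

We have $E(t_1)\ge-\gamma_0/\sqrt n-4t_1/n\ge-\frac32\gamma_0/\sqrt n$. On $\mathcal B$, Lemma 3 and (10) give $E\le C_2/\sqrt n$. By the choice of $A$, (11) forces $t_2<A\sqrt n$.

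Between $t_1$ and $t_2$, the weights $W$ travel a distance of at least $\omega/2$. By (11),
$$E(t_2)\ge E(t_1)+\frac{v_0}{2\sqrt n}\cdot\frac\omega2\ge\frac{\gamma_0}{2\sqrt n}.\tag{12}$$
By Cauchy–Schwarz and (11),
$$\frac{\omega^2}4\le(t_2-t_1)\int_{t_1}^{t_2}\|W'\|_F^2\,dt\le\frac{C(t_2-t_1)}{\sqrt n}.$$
Hence $t_2\asymp\sqrt n$.

On $[t_1,t_2]$ we have $\|r\|_n^2=p(1-p)+o(1)$. With (9), this proves the second inequality in (a). With Lemma 2, it gives $\mathbb V\asymp1$ on this interval.

### D.3 Ascent and the generalization gap

By (12), Lemma 4 applies at $t_2$ and provides $t_3$. Integrating $a'\asymp a^{L-1}/\sqrt n$ from $a\asymp1$ to $a\asymp n^{1/(2L)}$ gives the stated order of $t_3$. Lemmas 2 and 4, together with D.2, give
$$\mathbb V\asymp a^{2L-2}\qquad\text{on }[t_1,t_3].\tag{13}$$

On this whole interval we have $a\asymp\rho\ge1$ and $t\le C\sqrt n\,a$. Put $h=a^L/\sqrt n$ as before.

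We first bound the test loss. By (4), $\|\phi-\phi^*\|_n^2\le Ch$. Since $\phi^*$ is within $C/\sqrt n$ of the Bayes log-odds, smoothness shows that the predictor $X\mapsto g(se_k)$ has population risk at most $H(p)+Ch$.

For a fresh noise patch $\xi$,
$$\mathbb E|g(\xi)|\le\frac{\|Pw\|+\rho^{L-1}\big(a^2+\|W_1(0)\|_F^2\big)^{1/2}}{\sqrt d}\le Ch .$$
Here we used (T3), $d\ge9n$ and $\|Pw\|\le2t/\sqrt n\le Ca$. The loss is $1$-Lipschitz, so
$$0\le L_\mu-H(p)\le Ch.\tag{14}$$

Now decompose the gap as
$$\mathrm{gen}=\big(L_\mu-H(p)\big)+\big(H(p)-L^*\big)+\langle r^*,\chi\rangle_n+E .$$
The two middle terms are $O(a/\sqrt n)$. On $[t_1,t_2]$ we have $a\asymp1$ and $|E|\le C/\sqrt n$. Together with (14), this proves (b).

On $[t_2,t_3]$ we have $E\asymp h$, so
$$ca^L-Ca\le\sqrt n\,\mathrm{gen}\le Ca^L .$$
Since $L\ge2$ and $a\ge c$, it follows that $1+\sqrt n\,|\mathrm{gen}|\asymp a^L$ on all of $[t_1,t_3]$. For large $n$, it also follows that $\mathrm{gen}(\theta_{t_3})\ge c$. With (13) and (14), this proves (c).

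### D.4 Second descent

For the logistic loss, $|r_i|=1-e^{-\ell_i}$, which lies between $\ell_i/(1+\ell_i)$ and $\ell_i$. Since $\ell_i\le nL_S\le n$, we have
$$\|r\|_n\ge\frac{L_S}{n+1},\qquad\|r\|_n^2\le L_S .$$
By (3), $-L_S'\ge\|q\|^2\ge L_S^2/(16n^3)$. Therefore $L_S(\theta_t)\le16n^3/t$.

For $t\ge e$, split the examples according to whether $Y_if_i\le2\log t$. Lemma 1 and $|r_i|\le\ell_i\le e^{-Y_if_i}$ give
$$\frac12\big(\|w\|^2+\rho^2\big)'=\langle r,f\rangle_n\le2L_S\log t+\frac{2\log t}{t^2}.$$
So $\rho^2\le Cn^3\log^2t$. By Lemma 2,
$$\mathbb V\le CL_S\,\rho^{2L-2}\le\frac{Cn^{3L}(\log t)^{2L-2}}t\longrightarrow0.\tag{15}$$
Finally, $L_\mu\ge H(p)$ at all times. This proves (d). ∎

## E Plain Networks and General Data: Proofs of Theorems 2 and 3

### E.1 Proof of Theorem 2

Let $W_1^s$ be the restriction of $W_1$ to the span of the signal patches. Define $\rho$ using the upper layers at time $t_2$ in place of time zero. Then (1) holds for $t\ge t_2$, and $\rho(t_2)^2\le1+2A^2$.

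Set $\chi=0$ and $E=L^*-L_S$. The proof of Lemma 2 still gives
$$\frac{nN^2}{32a^2}\le\mathbb V\le C\rho^{2L-2},\qquad\|\psi\|_n\le\frac{2a\rho^{L-1}}{\sqrt n}.$$
By the definition of $L^*$, we have $F(f-\psi)\ge L^*$. So Lemma 3 holds, now with the identity $E'=\|W'\|_F^2$.

The proof of Lemma 4 used (4) and the bound on $t_2$ only to control $t$, $\chi$ and the error term in $E'$. None of these is needed here. That proof therefore gives $a\asymp\rho$ and $E\asymp N\asymp a^L/\sqrt n$ until $a^L=h_0\sqrt n$.

Hence $\mathbb V\asymp a^{2L-2}\asymp(\sqrt nE)^{2-2/L}$, and $E(t_3)\ge c$. No step depends on the widths. ∎

### E.2 Proof of Theorem 3

We have $\nabla_U\ell_i=-r_i\delta_iX_i^\top$, where each coordinate of $\delta_i$ is the corresponding coordinate of $v$ times a number in $[\alpha,1]$.

If $v\ne0$, multiplying on the left by $v^\top/\|v\|$ is a contraction. It produces the vectors $-\|v\|b_iX_i$ with $|b_i|\ge\alpha|r_i|$. Since $\|\frac1n\sum_ib_iX_i\|^2\le(1-\nu)\|b\|_n^2$, we obtain
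$$\mathbb V\ge\nu\alpha^2\|v\|^2B_S .$$
This also holds when $v=0$. With $U_j$ the rows of $U$, the path norm $\Pi=\sum_j|v_j|\|U_j\|$ therefore satisfies
$$\Pi\le\frac{\|v\|^2+\|U\|_F^2}2\le\frac{\mathbb V}{\nu\alpha^2B_S}+\frac\Delta2.\tag{16}$$

By the contraction inequality, networks with $\Pi\le J$ have Rademacher complexity at most $2J/\sqrt n$. The Brier loss takes values in $[0,1]$ and is $1$-Lipschitz in the output. Apply the Rademacher bound (Bartlett & Mendelson, 2002) with failure probability $\eta/(2J^2)$ for each integer $J\ge1$. With probability at least $1-\eta$, for all $J$ and all networks with $\Pi\le J$,
$$B_\mu-B_S\le\frac{4J}{\sqrt n}+\sqrt{\frac{\log(2J^2/\eta)}{2n}} .$$
Taking $J=\lfloor\Pi\rfloor+1$ and using (16) proves the first claim.

For the second claim, $B_\mu\ge\mathbb E\,\mathrm{Var}(\mathbf 1_{\{Y=1\}}\mid X)\ge2\bar p$. Since $B_S\le L_S\to0$, there is a time at which $B_S=\bar p$. Apply the first claim at that time, with $\Delta=\Delta(\theta_0)$, and rearrange. ∎

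## F SGD and Stopping: Proofs of Corollaries 1 and 2

### F.1 Proof of Corollary 1

Fix the sample and the initialization. The bounds on $t_3$ and those in D.4 are uniform over flows. So we can choose $t_{\max}$, larger than every possible $t_3$, at which the bounds on $L_S$ and $\mathbb V$ in D.4 are at most $\varepsilon'/2$.

We use the convergence theorem for differential inclusions (Aubin & Cellina, 1984). Let $\Phi$ be upper semicontinuous with compact convex values. Suppose that uniformly Lipschitz curves converge uniformly, and that the distance from their position–velocity pairs to the graph of $\Phi$ tends to zero almost everywhere. Then the limit solves $\theta'\in\Phi(\theta)$.

Stop SGD if it leaves the ball of radius $1+\sqrt{t_{\max}}$ around $\theta_0$. An epoch lasts at most $n\lambda$ units of time. Its mean velocity is $-\frac1n\sum_i\nabla\ell_i$, with all gradients evaluated within $O(\lambda)$ of the first iterate of the epoch.

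By upper semicontinuity, the paths that interpolate the epoch endpoints are approximate solutions in the sense above. By Arzelà–Ascoli, every sequence of runs with $\lambda\to0$ has a subsequence that converges uniformly to a flow, up to the stopping time. Flows stay within $\sqrt{t_{\max}}$ of $\theta_0$, so stopping does not occur for small $\lambda$. Hence, for small $\lambda$, every run is as close as we wish to some flow, uniformly on $[0,t_{\max}]$.

Every estimate of $\mathbb V$ at a positive time was obtained from the functions
$$\|r\|_n^2/8,\qquad nN^2/(32a^2),\qquad\|r\|_n^2\max_i\Lambda_i^2 .$$
They bound $\mathbb V$ for every choice of gradients. They are continuous in $\theta$, the second where $a>0$, and so are $L_S$ and $L_\mu$. The estimates therefore transfer to SGD with the stated slack. The estimate at time zero is unchanged. ∎

### F.2 Proof of Corollary 2

By (9) and $|r_i|\le1$, we have $\mathbb V<\bar V$ on $[0,t_2]$. By Theorem 1(c), $\mathbb V(\theta_{t_3})\ge\bar V$ if the constant $c$ is small. Hence $\hat t\in[t_2,t_3]$.

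For $t_1\le t<\hat t$, the law (2) gives
$$1+\sqrt n\,|\mathrm{gen}(\theta_t)|\le C\bar V^{L/(2L-2)}.$$
By continuity this also holds at $\hat t$. The bound on $L_\mu-H(p)$ in Theorem 1(c) completes the proof. ∎
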